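# A QUASI-POLYNOMIAL APPROXIMATION SCHEME FOR NON-NEGATIVE UNIMODAL CURVE RESOLUTION WITH ANY NUMBER OF COMPONENTS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Curve resolution models with non-negative factors and unimodal time profiles are normally fitted by alternating least squares, which carries no guarantee relative to the global optimum. This paper shows that the unimodality constraint makes such a guarantee possible, however many components are fitted. For every data matrix with $I$ scans, every $F$ and every fixed $\varepsilon>0$, some $F$-component model attains a fraction $1-\varepsilon$ of the optimal explained sum of squares and splits into independent time windows. The number of components in each window is nearly logarithmic in $I/F$. This yields a deterministic algorithm that attains the fraction $1-\varepsilon$ in time $\exp((\log n)^{2+o(1)})$, where $n$ is the input length. The time is polynomial when the number of scans per component is bounded. The same holds for PARAFAC models in which one of the other two modes has bounded size. Under the exponential time hypothesis, the exponent 2 cannot be lowered when $\varepsilon$ is a sufficiently small constant and the data may contain negative entries. The guarantees concern fit, not uniqueness of the factors.

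KEY WORDS: curve resolution; unimodality; non-negativity; global optimization; local rank; PARAFAC; approximation scheme

## 1. INTRODUCTION

Suppose that a chromatographic run is recorded in $I$ scans at $J$ wavelengths, possibly for $K$ samples or excitation settings. The usual model is

$$x_{ijk}=\sum_{f=1}^F a_{if}d_{jf}c_{kf}+e_{ijk}\tag{1}$$

where all loadings are non-negative and each time profile $\mathbf a_f$ has a single peak. The case $K=1$ is bilinear curve resolution.

There are two traditions for estimating (1). Local methods exploit the fact that few analytes are present in a short stretch of time.[1–3] Global methods minimize one loss function over all parameters. Bro and Sidiropoulos[4] argued for the global formulation and supplied its basic step, the exact update of one unimodal profile, including the position of its peak. Their algorithm never worsens the fit, but it may stop at a local optimum.

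This leaves the question of whether the global problem can be solved at all. The peak positions alone can be chosen in $I^F$ ways, and a chromatogram may contain hundreds of peaks. Even with those positions fixed, a non-convex factorization problem remains.

We show that the two traditions lead to nearly the same fit. Some model made of independent windows, each with few components, is almost as good as the global optimum and uses no more components in total. No selectivity or low local rank is assumed, and all $F$ profiles of the optimal model may overlap. A good windowed model can be found by dynamic programming. The exponential dependence on $F$ then disappears, and the exponent depends instead on the logarithm of the number of scans per component.

Without unimodality, the same accuracy on general rational data requires time exponential in the number of rows, assuming the exponential time hypothesis (ETH). In this sense the non-convex constraint makes the fitting problem much easier.

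### 1.1. Organization

Section 2 states the problem and two properties of its solutions. Section 3 gives the window theorem and the algorithm, and Section 4 gives the lower bound. Longer proofs are collected in the Appendix.

Vectors are written in bold lower case, and matrices and arrays in bold capitals. The Frobenius inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. The outer product is $\otimes$, and $\mathbf 1_T$ is the indicator vector of a set $T$. A *window* is a set of consecutive scans. The bit length of the input is $n$.

### 1.2. Background

Unimodal regression of a single vector reduces to two monotone regressions[4] and takes linear time.[5] Ang *et al.*[6] studied the full bilinear problem and gave heuristics and preliminary uniqueness results. We know of no published global approximation guarantee for it when $F$ is part of the input.

Without unimodality, non-negative factorization is NP-hard,[7] and its least squares version is hard already at rank two.[8] The closest algorithmic result is that of Arora *et al.*[9] If a non-negative matrix has a non-negative $F$-component model with relative error $\varepsilon$, they find one with relative error $O(\varepsilon^{1/2}F^{1/4})$ in time $2^{\mathrm{poly}(F\log(1/\varepsilon))}\mathrm{poly}(n)$. Both the error and the exponent grow with $F$. In the result below, neither does.

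Several established ideas are used:

- Approximating monotone functions on geometric grids is due to Birgé.[10]
- Dividing a problem into small, exhaustively solved pieces is standard in geometric approximation.[11]
- Optimal segmentation by dynamic programming goes back to Bellman.[12]
- Gillis and Glineur[13] encoded bicliques in factorization problems by means of large negative entries.
- Deriving quasi-polynomial lower bounds from reductions of size roughly $2^{\sqrt m}$ follows Aaronson *et al.*[14]

## 2. DEFINING THE PROBLEM

A vector $\mathbf a$ is *unimodal* with mode $\mu$ if $a_1\le\dots\le a_\mu\ge\dots\ge a_I$. A *component* is an array $\mathbf a\otimes\mathbf d\otimes\mathbf c$ in which all three vectors are non-negative and $\mathbf a$ is unimodal. Zero components are allowed. A *model* is a sum of components, and its explained sum of squares is

$$g(\mathbf M)=\|\mathbf X\|^2-\|\mathbf X-\mathbf M\|^2=2\langle\mathbf X,\mathbf M\rangle-\|\mathbf M\|^2 .$$

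**Problem 1**

(**RESOLVE**) Given a rational $I\times J\times K$ array $\mathbf X$ and a positive integer $F$,

$$\text{maximize } g(\mathbf M)\quad\text{subject to }\mathbf M\textit{ is a sum of }F\textit{ components.}$$

The optimal value is denoted by $G_F$. The entries of $\mathbf X$ may have either sign. We take $F\le IK$, because $IK$ components can represent any non-negative array.

If non-negative arrays $\mathbf Z_1,\dots,\mathbf Z_k$ have sum $\mathbf Z$, then

$$\sum_f\|\mathbf Z_f\|^2\le\|\mathbf Z\|^2,\qquad \sum_f\|\mathbf Z_f\|\le\sqrt k\,\|\mathbf Z\| .\tag{2}$$

Hence every component of a model with $g\ge0$ has norm at most $2\|\mathbf X\|$, and the maximum is attained by compactness.

The first lemma allows a few components to be borrowed and later given back.

**Lemma 1**

If $\mathbf M$ is a sum of $k\ge F$ components, then some $F$ of them have a sum $\mathbf M'$ with $g(\mathbf M')\ge(F/k)\,g(\mathbf M)$.

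The second lemma controls the residual of an optimal model. It holds even when the residual is much larger than the model.

**Lemma 2**

Let $\mathbf M$ solve problem **RESOLVE**, and put $G=G_F$ and $\mathbf E=\mathbf X-\mathbf M$. Then $\|\mathbf M\|^2=G$, and every sum $\mathbf Z$ of $k$ components satisfies

$$\langle\mathbf E,\mathbf Z\rangle\le\sqrt{kG/F}\;\|\mathbf Z\| .\tag{3}$$

Moreover, for any array $\mathbf M'$,

$$g(\mathbf M')=G-2\langle\mathbf E,\mathbf M-\mathbf M'\rangle-\|\mathbf M-\mathbf M'\|^2 .\tag{4}$$

## 3. GLOBAL RESOLUTION BY WINDOWS

Fix $0<\varepsilon\le\frac12$ and put $\lambda=2+\log_2\lceil I/F\rceil$. For an integer $L\ge2$ define

$$s=1+\lceil\log_2(L/\varepsilon^2)\rceil,\qquad \kappa=\lceil KLs^2/\varepsilon^2\rceil,\qquad \ell=\kappa\lceil I/F\rceil .\tag{5}$$

Take the smallest such $L$ for which $\ell<2^L$. Then

$$L=O(\lambda+\log(K/\varepsilon)),\qquad \kappa=\tilde O(K\lambda/\varepsilon^2).$$

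Throughout, $\tilde O$ hides a fixed power of $\log(K\lambda/\varepsilon)$.

**Theorem 1**

For every $\mathbf X$ and $F$ there are a partition of the scans into windows of length at most $\ell$ and a model $\mathbf M$ such that

(a) $\mathbf M$ has at most $F$ components, each of which vanishes outside one window;

(b) each window contains at most $2\kappa$ components;

(c) $g(\mathbf M)\ge(1-22\varepsilon)G_F$.

*Proof*

See Appendix.

The idea is to cut the time axis of an optimal model after every $\kappa$ peaks. Any number of profiles may reach into a window from outside. By unimodality, however, each of them is monotone there. Together they form one falling and one rising background, and each background can be replaced by a staircase with about $\log\ell$ steps. The new components are few compared with $\kappa$, so Lemma 1 pays for them. The main work lies in showing that the staircases lose little fit when the residual is large.

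### 3.1. Fitting one window

Within a window it suffices to search a catalogue that does not depend on the data.

**Lemma 3**

For any window of length at most $\ell$ there are explicit sets $\mathcal A$ of rational non-negative unimodal profiles and $\mathcal C$ of rational non-negative $K$-vectors with the following properties.

(a) $\log(|\mathcal A||\mathcal C|)=\tilde O(\varepsilon^{-1/2}\lambda+K)$.

(b) For any data on the window and any $1\le k\le2\kappa$, some $k$-component model with all $\mathbf a_f\in\mathcal A$ and $\mathbf c_f\in\mathcal C$ attains at least $1-51\varepsilon$ times the optimal $k$-component value for that window.

### 3.2. The algorithm

Algorithm *windowfit* proceeds as follows.

1. For each window $[\tau,i]$ of length at most $\ell$ and each $1\le k\le2\kappa$, try all choices of $k$ pairs $(\mathbf a_f,\mathbf c_f)$ from the catalogue. For each choice, compute the spectra $\mathbf d_f$ by non-negative least squares. Let $v(\tau,i,k)$ be the best explained sum of squares found, and set $v(\tau,i,0)=0$.

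2. Starting from $\Phi(0,f)=0$, compute for $1\le i\le I$ and $0\le f\le F$
$$\Phi(i,f)=\max_{\tau,k}\{\Phi(\tau-1,f-k)+v(\tau,i,k)\}$$
where $\max(1,i-\ell+1)\le\tau\le i$ and $0\le k\le\min(f,2\kappa)$.

3. Trace back from $\Phi(I,F)$ and return the selected components, with each profile extended by zeros.

**Theorem 2**

For every instance of problem **RESOLVE** and every rational $0<\varepsilon\le\frac12$, algorithm *windowfit*, run with parameter $\varepsilon/73$, returns a feasible model with $g\ge(1-\varepsilon)G_F$. It takes

$$\mathrm{poly}(n)\,\exp\!\big(\tilde O(\varepsilon^{-5/2}K\lambda(K+\lambda))\big)\tag{6}$$

bit operations.

*Proof*

Extension by zeros preserves non-negative unimodality, and $g$ is additive over disjoint windows. Step 2 considers the partition and the component counts of Theorem 1. By Lemma 3, a run with parameter $\varepsilon'$ therefore attains at least

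$$(1-51\varepsilon')(1-22\varepsilon')G_F\ge(1-73\varepsilon')G_F .$$

Step 1 solves at most $2\kappa I^2(|\mathcal A||\mathcal C|)^{2\kappa}$ rational convex quadratic programs. Each can be solved exactly in time polynomial in its size.[15] Steps 2 and 3 take time polynomial in the size of the table from step 1. ■

For fixed $K$ and $\varepsilon$, the bound (6) is at most $\exp((\log n)^{2+o(1)})$, uniformly in $F$. It is polynomial whenever $\log(I/F)\le(\log n)^{1/2-\delta}$ for a fixed $\delta>0$. In particular, it is polynomial for increasingly long chromatograms with a bounded number of scans per fitted component. In every case the residual sum of squares exceeds its global minimum by at most $\varepsilon G_F\le\varepsilon\|\mathbf X\|^2$.

## 4. A NEARLY MATCHING LOWER BOUND

ETH asserts that 3-SAT on $N$ variables cannot be decided in time $O(2^{cN})$ for some $c>0$. We use a standard consequence of the sparsification lemma,[16] the quasi-linear PCP theorem[17] and degree reduction.[18]

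**Fact 1**

Assume ETH. There are constants $\beta>0$ and $\Delta_0$ with the following property. Consider formulas with $m$ clauses of three literals, in which each variable occurs in at most $\Delta_0$ clauses. Call such a formula *far* if every assignment violates at least $\beta m$ clauses. For no $\delta>0$ can satisfiable formulas be distinguished from far ones in deterministic time $\exp(O(m^{1-\delta}))$.

**Theorem 3**

Assume ETH. There is a constant $\varepsilon_0>0$ such that the following hold for every $0<\delta<1$, with $K=1$ and data entries of either sign.

(a) No deterministic algorithm running in time $\exp(O((\log n)^{2-\delta}))$ attains $(1-\varepsilon_0)G_F$ on all instances of problem **RESOLVE**.

(b) If unimodality is dropped from the problem, no deterministic algorithm running in time $\exp(O(I^{2-\delta}))\,\mathrm{poly}(n)$ attains $1-\varepsilon_0$ times the optimum on all instances.

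Part (a) shows that the square of the logarithm in Theorem 2 is necessary. Part (b) is an intermediate step in its proof and shows how much the constraint gains. Both rest on a covering problem. A *pattern* is a table whose cells are marked allowed or forbidden. An *allowed rectangle* is a product of a row set and a column set that contains only allowed cells.

**Lemma 4**

There is a constant $\varepsilon_0>0$ with the following property. From a formula as in Fact 1, with $m$ sufficiently large, one can construct in deterministic time $\exp(O(\sqrt m))$ a pattern with $O(\sqrt m\log m)$ rows and $J=O(m)$ columns, and positive integers $F\le J$ and $W\ge m$, such that

(a) if the formula is satisfiable, some $F$ disjoint allowed rectangles cover exactly $FW$ cells;

(b) if the formula is far, any $F$ allowed rectangles cover at most $(1-3\varepsilon_0)FW$ cells.

## 5. CONCLUSIONS

Under non-negativity and unimodality, the global least squares problem of curve resolution reduces to small window problems, with an arbitrarily small relative loss in explained sum of squares. For matrices, and for three-way arrays with $K$ bounded, this gives a quasi-polynomial approximation scheme for any number of components. Under ETH its running time is nearly optimal on general data.

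The constants are large, and the algorithm has not been tested as a practical replacement for alternating least squares. Step 2 can, however, be combined with any solver for the window problems. A solver that attains a fraction $\alpha$ of each window optimum gives a fraction $\alpha(1-22\varepsilon)$ of the global one. A near-optimal fit need not recover minor analytes or remove rotational ambiguity. Since the lower bound uses large negative entries, a polynomial-time scheme for all non-negative data remains possible.

## APPENDIX

For integers $v\ge0$ and $j\ge1$, let $[v]_j$ be $v$ with all but its $j$ leading binary digits set to zero. Then

$$(1-2^{1-j})v\le[v]_j\le v .\tag{7}$$

For $1\le v<2^L$, the number $[v]_j$ takes at most $2^{j-1}L$ different values.

**Proof of Lemma 1**

Choose $F$ of the components uniformly at random. Their sum $\mathbf M'$ has expectation $(F/k)\mathbf M$. Since $0\le\mathbf M'\le\mathbf M$ entrywise, $\|\mathbf M'\|^2\le\langle\mathbf M',\mathbf M\rangle$. The expectation of $g(\mathbf M')$ is therefore at least $(F/k)g(\mathbf M)$. ■

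**Proof of Lemma 2**

Optimality under rescaling gives $\langle\mathbf E,\mathbf M\rangle=0$, and so $G=\|\mathbf M\|^2$. Identity (4) follows by expanding the square.

Let $\mathbf Z$ be a component of unit norm with $t=\langle\mathbf E,\mathbf Z\rangle>0$. Then $g(\mathbf M+t\mathbf Z)=G+t^2$. Lemma 1 gives $G\ge\frac F{F+1}(G+t^2)$, so $t^2\le G/F$. This proves (3) for $k=1$. The general case follows by summing and using (2). ■

**Proof of Theorem 1**

If $22\varepsilon\ge1$, the zero model suffices. If $F\le\kappa$, then $I\le\ell$ and a single window suffices. Assume that neither holds. Let $\mathbf M=\sum_f\mathbf Z_f$ be optimal, with $G$ and $\mathbf E$ as in Lemma 2.

*Step 1: the windows.* Choose a mode for each component and sort the modes as $\mu_1\le\dots\le\mu_F$. Start a window at each of the scans $1,\ell+1,2\ell+1,\dots$ and at each of $\mu_\kappa,\mu_{2\kappa},\dots$. The windows have length at most $\ell$, and their number $N$ satisfies

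$$N\le\lceil I/\ell\rceil+F/\kappa\le3F/\kappa .\tag{8}$$

Call a component *resident* in a window if its mode lies in the window but not at its first scan. Any $\kappa$ consecutive sorted modes include the start of a window, so each window has fewer than $\kappa$ residents.

Write $\mathbf M=\mathbf M_0+\mathbf U+\mathbf V$, where on each window

- $\mathbf M_0$ is the sum of the residents;
- $\mathbf U$ is the sum of the components with mode at or before the first scan;
- $\mathbf V$ is the sum of the components with mode after the last scan.

Within a window, $\mathbf U$ is non-increasing in time and $\mathbf V$ is non-decreasing. We treat $\mathbf U$. The treatment of $\mathbf V$ is the same with time reversed.

*Step 2: the staircases.* Number the scans of a window $T$ as $1,\dots,|T|$. Its $j$th *grid* consists of $|T|$ and all $v\in\{1,\dots,|T|\}$ with $[v]_j=v$. The grids increase with $j$, and the $j$th has at most $2^jL$ points.

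For a non-negative non-increasing vector $\mathbf u$ on $T$, define $u^{(j)}_t=u_{t^+}$, where $t^+$ is the first grid point at or after $t$. Thus $0\le\mathbf u^{(j)}\le\mathbf u^{(j+1)}\le\mathbf u$. The map $\mathbf u\mapsto\mathbf u^{(j)}$ is linear. It sends $\mathbf 1_{[1,v]}$ to $\mathbf 1_{[1,v^-]}$, where $v^-\ge[v]_j$ is the last grid point at or before $v$.

Since $\mathbf u$ is a non-negative combination of such indicators, (7) gives $\sum_tu_t^{(j)}\ge(1-2^{1-j})\sum_tu_t$. The map commutes with entrywise squaring, so the same inequality holds for sums of squares. Hence

$$\|\mathbf u-\mathbf u^{(j)}\|^2\le\|\mathbf u\|^2-\|\mathbf u^{(j)}\|^2\le2^{1-j}\|\mathbf u\|^2 .$$

Applying the map along the time mode of $\mathbf U$ in every window gives an array $\mathbf U^{(j)}$ with

$$\|\mathbf U-\mathbf U^{(j)}\|^2\le2^{1-j}\|\mathbf U\|^2\le2^{1-j}G .\tag{9}$$

A non-negative array that is constant in time on an interval and zero elsewhere is a sum of $K$ components, one for each level of the third mode. Consequently $\mathbf U^{(j)}$ needs at most $2^jLK$ components per window. Likewise, $\mathbf U^{(j+1)}-\mathbf U^{(j)}$ needs at most $2^{j+1}LK$.

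Put $h=1+\lceil\log_2(1/\varepsilon)\rceil$. Then $2^{1-h}\le\varepsilon$, $2^h\le4/\varepsilon$, $h\le s$ and $s\ge4$. We will replace $\mathbf U$ by $\mathbf U^{(h)}$, and we bound $\langle\mathbf E,\mathbf U-\mathbf U^{(h)}\rangle$ in two parts.

*Step 3: from grid $h$ to grid $s$.* By (3), (5), (8) and (9),

$$\langle\mathbf E,\mathbf U^{(j+1)}-\mathbf U^{(j)}\rangle\le\sqrt{\frac{2^{j+1}LKNG}{F}}\sqrt{2^{1-j}G}\le\sqrt{\frac{12LK}{\kappa}}\;G\le\frac{\sqrt{12}\,\varepsilon G}{s} .$$

Summing over $h\le j<s$ gives

$$\langle\mathbf E,\mathbf U^{(s)}-\mathbf U^{(h)}\rangle\le3.5\,\varepsilon G .\tag{10}$$

*Step 4: beyond grid $s$.* Consider one component $\mathbf Z_f=\mathbf a\otimes\mathbf d\otimes\mathbf c$ with mode $\mu$. Set $a_i=0$ for $i>I$, and put $w_i=a_i-a_{i+1}\ge0$ for $i\ge\mu$. The component contributes to $\mathbf U$ on the windows $[\tau,\tau']$ with $\tau\ge\mu$. On such a window its profile equals

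$$a_{\tau'}\mathbf 1_{[\tau,\tau']}+\sum_{\tau\le i<\tau'}w_i\mathbf 1_{[\tau,i]} .$$

Passing to grid $s$ leaves the first term unchanged. From the $i$th term of the sum it removes an interval of length at most $2^{1-s}\min(\ell,i-\mu+1)$.

Each removed piece is a component. By (3) with $k=1$, the contribution of $\mathbf Z_f$ to $\langle\mathbf E,\mathbf U-\mathbf U^{(s)}\rangle$ is at most

$$\sqrt{2^{1-s}G/F}\;\|\mathbf d\|\|\mathbf c\|\sum_{i\ge\mu}w_i\sqrt{\min(\ell,i-\mu+1)} .$$

By summation by parts and the Cauchy–Schwarz inequality, the last sum is

$$\sum_{t=1}^{\ell}a_{\mu+t-1}(\sqrt t-\sqrt{t-1})\le\|\mathbf a\|\Big(\sum_{t=1}^{\ell}\frac1t\Big)^{1/2}\le\sqrt L\,\|\mathbf a\| .$$

Since $2^{1-s}L\le\varepsilon^2$, summing over $f$ and using (2) gives

$$\langle\mathbf E,\mathbf U-\mathbf U^{(s)}\rangle\le\varepsilon\sqrt{G/F}\sum_f\|\mathbf Z_f\|\le\varepsilon G .\tag{11}$$

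*Step 5: the new model.* Let $\mathbf M'=\mathbf M_0+\mathbf U^{(h)}+\mathbf V^{(h)}$. Inequalities (9)–(11) and their counterparts for $\mathbf V$ give

$$\langle\mathbf E,\mathbf M-\mathbf M'\rangle\le9\varepsilon G,\qquad\|\mathbf M-\mathbf M'\|^2\le2\varepsilon(\|\mathbf U\|^2+\|\mathbf V\|^2)\le2\varepsilon G .$$

By (4), $g(\mathbf M')\ge(1-20\varepsilon)G$.

Each resident, restricted to its own window, is still a component. The two staircases add at most $8LK/\varepsilon\le\varepsilon\kappa/2$ components per window. Every window therefore has at most $2\kappa$ components, and by (8) the total is at most $(1+2\varepsilon)F$. If the total exceeds $F$, apply Lemma 1. This only deletes components, and it leaves a value of at least

$$\frac{1-20\varepsilon}{1+2\varepsilon}\,G\ge(1-22\varepsilon)G .\qquad\blacksquare$$

**Proof of Lemma 3**

*The catalogue.* Put $\eta=1/\lceil\varepsilon^{-1/2}\rceil$. Let $Q$ be the smallest integer for which $\theta=(1+\eta)^{-Q}$ is at most $\eta/\sqrt{2\kappa\ell K}$. Define levels $\gamma_j=(1+\eta)^{-j}$ for $0\le j\le Q$, and $\gamma_{Q+1}=0$. Let $b$ be the smallest integer with $2^b\ge784\kappa(Q+1)/\varepsilon^2$.

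The set $\mathcal C$ consists of all $K$-vectors whose entries are levels. The set $\mathcal A$ consists of all vectors

$$\sum_{j=0}^Q(\gamma_j-\gamma_{j+1})\,\mathbf 1_{[\mu-x_j,\;\mu+y_j]}\tag{12}$$

in which the intervals lie in the window and $x_j,y_j$ are non-negative integers with $[x_j]_b=x_j$ and $[y_j]_b=y_j$. These vectors are unimodal because all the intervals contain $\mu$. We have

$$|\mathcal A|\le\ell\,(2^bL)^{2(Q+1)},\qquad|\mathcal C|=(Q+2)^K .$$

Since $Q=O(\varepsilon^{-1/2}L)$ and $b=O(\log(KL/\varepsilon))$, part (a) follows.

*Rounding the heights.* Let $\mathbf M=\sum_f\mathbf a_f\otimes\mathbf d_f\otimes\mathbf c_f$ be an optimal $k$-component model for the window, with value $G$ and residual $\mathbf E$. Lemma 2 applies with $k$ in place of $F$. Scale each $\mathbf a_f$ and $\mathbf c_f$ to have largest entry one, taking $\mathbf d_f=\mathbf 0$ for zero components. By (2), $\sum_f\|\mathbf d_f\|\le\sqrt{kG}$.

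For $u\in(0,1)$, let $\varphi_u$ fix every level and round any other $x\in[0,1]$ to one of its neighbouring levels $\gamma^-<x<\gamma^+$. It rounds up exactly when $(x-\gamma^-)/(\gamma^+-\gamma^-)>u$. This map is non-decreasing, so it preserves unimodality. It satisfies $|\varphi_u(x)-x|\le\eta x+\theta$, and $\varphi_u(x)$ has mean $x$ when $u$ is uniform.

Apply $\varphi_u$ to all entries of the $\mathbf a_f$ and $\varphi_{u'}$ to all entries of the $\mathbf c_f$, with $u$ and $u'$ independent and uniform. The resulting model $\mathbf M_1$ has expectation $\mathbf M$. We may therefore fix $u$ and $u'$ so that $\langle\mathbf E,\mathbf M-\mathbf M_1\rangle\le0$. For $x,y\in[0,1]$,

$$|\varphi_u(x)\varphi_{u'}(y)-xy|\le3\eta xy+3\theta .$$

Hence

$$\|\mathbf M-\mathbf M_1\|\le3\eta\sqrt G+3\theta\sqrt{\ell K}\sqrt{kG}\le6\eta\sqrt G ,$$

and in particular $\|\mathbf M_1\|\le7\sqrt G$.

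*Rounding the widths.* Each profile of $\mathbf M_1$ has the form (12), except that the $x_j$ and $y_j$ are arbitrary non-negative integers. This expresses $\mathbf M_1$ as a sum of $(Q+1)k$ non-negative layers. Replace $x_j$ and $y_j$ by $[x_j]_b$ and $[y_j]_b$ to obtain a catalogue model $\mathbf M_2$.

By (7), each layer loses at most two pieces. Each piece is a component whose norm is at most $2^{(1-b)/2}$ times that of the layer. By (2) and the choice of $b$, the norms of all lost pieces sum to at most

$$2\cdot2^{(1-b)/2}\sqrt{(Q+1)k}\cdot7\sqrt G\le\varepsilon\sqrt G .$$

Thus $\|\mathbf M_1-\mathbf M_2\|\le\varepsilon\sqrt G$. Applying (3) to each piece gives $\langle\mathbf E,\mathbf M_1-\mathbf M_2\rangle\le\varepsilon G$. Finally, (4) yields

$$g(\mathbf M_2)\ge G-2\varepsilon G-(6\eta+\varepsilon)^2G\ge(1-51\varepsilon)G .\qquad\blacksquare$$

**Proof of Lemma 4**

*Step 1: a graph with balanced groups.* Take one vertex for each occurrence of a literal. Join occurrences in the same clause, and join occurrences of opposite literals. The degree is at most $\Delta=2+3\Delta_0$. If the formula is satisfiable, some independent set has one vertex in every clause. If it is far, every independent set has at most $(1-\beta)m$ vertices.

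Take three disjoint copies of this graph, and index both the copies and the positions within a clause by $\mathbb Z_3$. For each clause and each $\sigma\in\mathbb Z_3$, form a triple by taking position $i+\sigma$ of that clause from copy $i$, for $i\in\mathbb Z_3$. The triples are independent sets and partition the vertices. If the same position of each clause is selected in all three copies, every triple contains exactly one selected vertex.

Colour the triples greedily with $\chi=3\Delta+1$ colours, so that triples joined by an edge have different colours. Put $r=3\lceil\sqrt m\log_2 m\rceil$. Divide each colour class into *groups* of $r/3$ triples, and complete its last group with triples of isolated vertices. Let $F$ be the number of groups. Then $9m\le Fr\le9m+\chi r$, so $F\log F=O(\sqrt m)=o(r)$.

Adjacent vertices lie in groups of different colours. In the satisfiable case, some independent set has exactly $r/3$ vertices in every group. In the far case, every independent set has size at most $3(1-\beta)m+\chi r$. For large $m$ this is at most $(\frac13-\beta')Fr$, where $\beta'=\beta/4$. In the far case, a vertex set $Y$ spanning $e(Y)$ edges therefore satisfies

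$$|Y|-e(Y)\le(\tfrac13-\beta')Fr .\tag{13}$$

*Step 2: a word for each group.* We assign to each group a word of length $p=32r/3$ over an alphabet of $q=1024$ symbols, with two properties.

(i) Any two words agree in at least $r/q$ of the last $p-r$ positions.

(ii) Let $O_1,\dots,O_\nu$ be $\nu\ge2$ disjoint sets, each consisting of one or two groups. There are at most $r/\nu$ positions at which some symbol is used by a member of every $O_i$.

For uniformly random words, a Chernoff bound shows that (i) fails for a given pair with probability $e^{-\Omega(r)}$. For a given family in (ii), each position qualifies with probability at most $q(2/q)^\nu$. Put $t=\lfloor r/\nu\rfloor+1$. The probability that at least $t$ positions qualify is at most

$$\binom pt\big(q(2/q)^\nu\big)^t\le\big(30\nu q(2/q)^\nu\big)^t\le2^{-\nu t}\le2^{-r} .$$

There are at most $(F+1)^F=2^{o(r)}$ families. The expected number of failures is thus below one for large $m$.

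The words can be found by fixing symbols one at a time, using conditional expectations. Positions are independent, and each involves at most $q^F$ choices of symbols. Each conditional failure probability can therefore be computed exactly in time $q^F\mathrm{poly}(m)$. The total time is $\exp(O(\sqrt m))$.

*Step 3: the pattern.* For each position $i\le r$ there is one row for every combination of symbol and colour. For each position $i>r$ there is one row for every symbol. This gives $O(r)$ rows.

The word and colour of group $f$ select a set $R_f$ of $p$ rows. Number the vertices of the group $1,\dots,r$, and let $\rho(u)$ be the row of $R_f$ at the position given by the number of vertex $u$.

Each column has one or two groups as *owners*. The columns are listed below, and all cells not listed are forbidden.

| Columns | Owners | Allowed rows |
|---|---|---|
| $10\Delta r$ base columns for each group $f$ | $f$ | $R_f$ |
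| One for each edge $uv$, with $u$ in $f$ and $v$ in $f'$ | $f,f'$ | $(R_f\cup R_{f'})\setminus\{\rho(u),\rho(v)\}$ |
| $\Delta-\deg u$ for each vertex $u$ in $f$ | $f$ | $R_f\setminus\{\rho(u)\}$ |

Exactly $\Delta$ columns are attached to each vertex, and each group owns $11\Delta r$ columns. Thus $F\le J=O(m)$.

For a subset $Y_f$ of group $f$, define a rectangle $B(f,Y_f)$. Its rows are $R_f\setminus\rho(Y_f)$. Its columns are the base columns of $f$ and those attached to vertices of $Y_f$. The rectangle is allowed, since a neighbour $v$ of a vertex in $f$ has a different colour and hence $\rho(v)\notin R_f$. With $y=|Y_f|$, its size is

$$\Delta(32r/3-y)(10r+y)=W-\Delta(y-r/3)^2,\qquad\text{where } W=\Delta(31r/3)^2 .\tag{14}$$

In the satisfiable case, let the $Y_f$ be the parts of the balanced independent set from Step 1. The $F$ rectangles then have disjoint column sets and $W$ cells each. This proves (a).

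*Step 4: large rectangles.* Let $S\times C$ be a non-empty allowed rectangle. Let $\nu$ be the largest number of its columns that have pairwise disjoint sets of owners. There are three cases.

- If $\nu\ge2$, every column of $C$ is owned by one of at most $2\nu$ groups, so $|C|\le22\nu\Delta r$. The set $S$ has at most two rows per position, so (ii) gives $|S|\le2r/\nu$. The size is at most $44\Delta r^2<W/2$.

- If $\nu=1$ and every column has two owners, then $|C|\le2\Delta r$ and $|S|\le2p$. The size is again below $W/2$.

- Otherwise $\nu=1$ and some column has a single owner $f$. Then $S\subseteq R_f$, and $f$ owns every column of $C$. The rectangle is contained in $B(f,Y_f)$, where $Y_f$ consists of the vertices $u$ of $f$ with $\rho(u)\notin S$. We say that it has *type* $f$.

*Step 5: the far case.* Take any $F$ allowed rectangles. All those of type $f$ together cover at most $11\Delta rp\le1.1W$ cells. Let $\mathcal G$ be the set of groups that are the type of exactly one rectangle, and put $F_0=F-|\mathcal G|$. Each of the remaining $F_0$ rectangles either has size below $W/2$ or shares its type with another. Together they cover at most $0.6F_0W$ cells.

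For $f\in\mathcal G$, enlarge the rectangle of type $f$ to $B(f,Y_f)$, and let $Y=\bigcup_{f\in\mathcal G}Y_f$. A column meets at most two of these rectangles. The column of an edge spanned by $Y$ meets exactly two, and by (i) they share at least $r/q$ cells in that column. By (14), the number of covered cells falls short of $FW$ by at least

$$0.4F_0W+\Delta\sum_{f\in\mathcal G}(|Y_f|-r/3)^2+\frac rq\,e(Y) .\tag{15}$$

On the other hand, (13) can be written as

$$\frac{F_0r}3+\sum_{f\in\mathcal G}(r/3-|Y_f|)+e(Y)\ge\beta'Fr .$$

One of these three terms is at least $\beta'Fr/3$. The corresponding term of (15) is then at least $0.4\beta'FW$, $\Delta\beta'^2Fr^2/9$ or $\beta'Fr^2/(3q)$, respectively. The middle case uses the Cauchy–Schwarz inequality. Each of these is a fixed positive multiple of $FW$, which proves (b). ■

**Proof of Theorem 3**

Apply Lemma 4. Let the pattern have $I_0$ rows, and put $P=I_0J\ge F$. Define $\mathbf X$ to be $1$ on allowed cells and $-4P^7$ on forbidden cells. We assume throughout that $m$ is large.

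*Part (b).* In the satisfiable case, the indicators of the disjoint rectangles form a non-negative $F$-term model with $g=FW$.

In the far case, let $\mathbf M=\sum_{f=1}^F\mathbf a_f\mathbf d_f^{\mathrm T}$ have non-negative factors and $g(\mathbf M)\ge0$. An allowed cell contributes $1-(1-M_{ij})^2\le1$ to $g$. A forbidden cell contributes at most $-8P^7M_{ij}$. Hence $M_{ij}\le1+\sqrt P\le P$ on allowed cells, and $M_{ij}\le1/(8P^6)$ on forbidden cells.

Scale each $\mathbf a_f$ to have largest entry one, so that all $d_{jf}\le P$. Put $t=1/(2P^3)$. The $F$ rectangles

$$\{i:a_{if}\ge t\}\times\{j:d_{jf}\ge t\}$$

are allowed, because $t^2>1/(8P^6)$. Outside their union, $M_{ij}\le FtP\le1/(2P)$. Those cells contribute at most one to $g$ in total. By Lemma 4,

$$g(\mathbf M)\le(1-3\varepsilon_0)FW+1 .\tag{16}$$

A $(1-\varepsilon_0)$-approximation would thus distinguish the two cases. Since $I_0=O(\sqrt m\log m)$, the running time in (b) would be $\exp(O(m^{1-\delta/3}))$, contrary to Fact 1.

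*Part (a).* Put $\Lambda=P^{10}$. *Stretch* a matrix with $I_0$ rows by replacing row $i$ with $\Lambda^{2i}$ consecutive copies of that row, each divided by $\Lambda^i$. Stretching preserves inner products. We use the stretched version of $\mathbf X$ as the input to problem **RESOLVE**.

Averaging the profiles of a model within each block of copies is an orthogonal projection that fixes the data, so it cannot decrease $g$. The result is the stretch of a non-negative $F$-term model of $\mathbf X$. In the far case, $G_F$ therefore obeys the bound (16).

In the satisfiable case, let $\mathbf M$ be the sum of the rectangle indicators. Replace each row indicator $\mathbf 1_S$ by the vector with entries

$$a'_i=\sum_{i'\in S,\;i'\ge i}\Lambda^{i-i'} .$$

Since $a'_i/\Lambda^i$ is non-increasing in $i$, the stretched profile is unimodal. The entries of $\mathbf a'-\mathbf 1_S$ lie in $[0,2/\Lambda]$. The new model $\mathbf M'$ therefore exceeds $\mathbf M$ entrywise by between $0$ and $2P^{-9}$. All entries of $\mathbf X-\mathbf M$ are at least $-4P^7$, so

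$$G_F\ge g(\mathbf M')\ge FW-16P^{-1}-4P^{-17}\ge FW-1 .$$

A $(1-\varepsilon_0)$-approximation again distinguishes the two cases. The stretched instance has length $n=\exp(O(\sqrt m\log^2m))$ and can be written down within a time bound of the same form. An algorithm as in (a) would then separate satisfiable from far formulas in time $\exp(O(m^{1-\delta/3}))$, contrary to Fact 1. ■
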